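# Gaussian Optimality at All Temperatures Is Undecidable in Mutual Information Optimal Control with Cheap Inputs and Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutual information optimal control of linear systems is usually studied with Gaussian priors, which lead to linear Gaussian policies. We ask for which systems this restriction loses nothing at any temperature $\varepsilon$, and we show that no algorithm can tell. The result holds for a finite horizon, a time-invariant delay line, a standard Gaussian initial state and a quadratic terminal cost. The input weight and the noise covariance are zero or at most proportional to $\varepsilon$. From a Turing machine we compute a dimension, a horizon and an integer terminal weight. If the machine does not halt, a Gaussian prior is exactly optimal among all priors at every temperature. If it halts, Gaussian priors lose at least a constant multiple of $\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$. In the same setting, it is undecidable whether the first optimal input can be taken deterministic and open-loop at every temperature. The construction also shows that the problem with Gaussian priors is NP-hard at a single given temperature, with positive definite input weight and noise covariance.

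## 1 Introduction

Mutual information optimal control penalizes the Kullback-Leibler (KL) divergence of a feedback policy from a state-independent distribution, called the *prior*, and optimizes both. The weight of the penalty is called the *temperature*. Once the prior is optimized, the penalty is the mutual information between the current state and the current input. This regularizer is used in reinforcement learning [1], privacy protection [2] and rationally inattentive control [3].

For linear systems with quadratic costs, the analysis has concentrated on Gaussian solutions. Enami and Kashima formulate the mutual information optimal control problem (MIOCP) with Gaussian priors [4, 5, 6]. In [5], they characterize the optimal covariance implicitly and give sufficient conditions on the temperature for stochastic and for deterministic optimal policies. For a stationary version, Gaussian control laws yield upper bounds in [3]. Fox and Tishby [7] optimize over such laws and conjecture that they are optimal under suitable conditions.

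The Gaussian restriction is lossless when the penalty is directed information [8]. The MIOCP is different because an input can shape the distribution of later states so that they are cheaper to describe. This resembles the signaling in Witsenhausen's problem [9], for which conditions for linear optimality have recently been obtained [10]. A corresponding criterion for the MIOCP would identify the systems whose true optimal policy is described by the Gaussian theory.

The main result of this paper is that no algorithmic criterion of this kind covers all finite-horizon problems. We consider a delay line whose input weight and noise covariance are zero or at most proportional to the temperature. For this system, it is undecidable from the dimension, the horizon and the terminal weight whether Gaussian priors are optimal at every temperature (Theorem 1 and Corollary 1). This remains so under the promise that they are either exactly optimal or lose an unbounded number of nats at low temperature. We also show that the Gaussian problem of [5], under all assumptions made there, is NP-hard (Theorem 2).

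The closest undecidability results concern information inequalities. Conditional inequalities are undecidable [11, 12], as is membership in the closed entropic cone [13]. Undecidability of unconditional information and rank inequalities was recently shown in [14, 15], and uncomputability of Gaussian network capacity in [16]. These results do not apply directly to the MIOCP, for three reasons. A control objective contains information terms only with positive weights. Its variables are real vectors driven by a Gaussian initial state, with no coding over long blocks. Finally, exact optimality leaves no room for the additive constants that arise from rounding. We therefore prove the required inequalities from the beginning.

Several ideas in the proof come from earlier work. A quantity that doubles at each step of a machine, and thereby absorbs polynomially growing errors, is used by Mehta, Slofstra and Zhao [17] for traces on free algebras. Conditionally independent copies are used as in the entropic Balog-Szemerédi-Gowers theorem [18]. Linear codes are placed in the digits of real numbers as in work on interference channels [19].

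**Organization.** Section 2 formulates the problem. Section 3 reduces a class of MIOCPs to the choice of the first input. Section 4 constructs the inequalities that govern this choice. Section 5 states the main results, and Section 6 concludes. The proofs are in the appendices.

**Notation.** We write $[\![k,l]\!]=\{k,\dots,l\}$. The Euclidean and Frobenius norms are $\|\cdot\|$, and $\|x\|_F^2=x^\top Fx$. The determinant of a matrix is $|\cdot|$, and $\lfloor\cdot\rfloor$ acts entrywise. Shannon entropy and mutual information, in nats, are $H$ and $\mathcal I$. We often use the Donsker-Varadhan inequality
$$
\mathbb E\,G(X,Y)\le \mathcal I(X;Y)+\log\mathbb E\,e^{G(X,Y')},\tag{1}
$$
where $G(X,Y)$ is integrable and $Y'$ is a copy of $Y$ independent of $X$.

## 2 Problem Formulation

We consider the following time-invariant MIOCP.

**Problem 1.** Minimize
$$
J(\pi,\rho)=\mathbb E\Big[\sum_{k=0}^{T-1}\Big\{\tfrac12\|u_k\|_R^2+\tfrac12\|x_k\|_Q^2+\varepsilon\mathcal D_{\rm KL}[\pi_k(\cdot|x_k)\|\rho_k]\Big\}+\tfrac12\|x_T\|_F^2\Big]
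$$
over priors $\rho=\{\rho_k\}$ and policies $\pi=\{\pi_k\}$ with square-integrable inputs, subject to
$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad u_k\sim\pi_k(\cdot|x_k).
$$
Here $x_0\sim\mathcal N(0,\Sigma_{\rm ini})$ and $w_k\sim\mathcal N(0,\Sigma_w)$ are independent, $Q,R,F\succeq0$ and $\varepsilon>0$. ◇

Let $J^*$ be the infimum over all priors. Let $J^{\rm G}$ be the infimum over Gaussian priors $\rho_k=\mathcal N(0,\Sigma_{\rho_k})$ with $\Sigma_{\rho_k}\succeq0$. When $R$, $\Sigma_w$ and $\Sigma_{\rm ini}$ are positive definite, $J^{\rm G}$ is the value of the problem in [5].

For a fixed policy, the best $\rho_k$ is the distribution of $u_k$. The expected KL divergence is then $\mathcal I(x_k;u_k)$, and we denote the resulting cost by $J(\pi)$. Thus $J^*=\inf_\pi J(\pi)$.

For a fixed Gaussian prior, the optimal policy is the prior tilted by the exponential of a concave quadratic function. It is therefore linear Gaussian, that is, $\pi_k(\cdot|x)=\mathcal N(K_kx,\Sigma_{\pi_k})$ [5, Proposition 1]. That dynamic programming argument needs neither $R\succ0$ nor $\Sigma_w\succ0$. Since linear Gaussian policies have Gaussian inputs, $J^{\rm G}$ is the infimum of $J(\pi)$ over linear Gaussian policies.

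All our instances use the same kind of system. The state consists of $T+1$ blocks $x^{(0)},\dots,x^{(T)}\in\mathbb R^m$, and
$$
x_{k+1}^{(0)}=u_k+w_k^{(0)},\qquad x_{k+1}^{(i+1)}=x_k^{(i)}+w_k^{(i+1)},\quad i\in[\![0,T-1]\!].\tag{2}
$$
This delay line is stable and controllable. We take
$$
\Sigma_{\rm ini}=I,\qquad Q=0,\qquad R=rI,\qquad \Sigma_w=\omega I.\tag{3}
$$
Given $(m,T,F)$ with $F\ne0$, we call $(\varepsilon,r,\omega)$ *admissible* if
$$
\varepsilon>0,\qquad 0\le r\le\min(1,\varepsilon),\qquad 0\le\omega\le\frac{\min(1,\varepsilon)}{2T\,{\rm Tr}F}.\tag{4}
$$

## 3 Reduction to the First Input

### 3.1 Cost of Tracking a Random Vector

For a square-integrable random vector $Y$, define
$$
\Phi_r(Y)=\inf_U\Big\{\mathcal I(Y;U)+\tfrac12\mathbb E\|Y-U\|^2+\tfrac r2\mathbb E\|U\|^2\Big\},\qquad \Phi=\Phi_0 .
$$
We call $U$ a *reproduction* of $Y$. The objective depends only on the law of $(Y,U)$. Hence, when we choose a reproduction, we may generate it from $Y$ with fresh randomness, and we always do so. Completing the square gives
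$$
\Phi_r(Y)=\Phi\Big(\frac{Y}{\sqrt{1+r}}\Big)+\frac{r}{2(1+r)}\mathbb E\|Y\|^2.\tag{5}
$$
Clearly $\Phi_r(Y)\le\frac12\mathbb E\|Y\|^2$, and $\Phi(cY)$ is nondecreasing in $c\ge0$. We write $\Phi(Y|E)$ for the value at the law of $Y$ given an event $E$, and read $\Pr(E)\Phi(Y|E)$ as zero if $\Pr(E)=0$.

**Lemma 1.** Let $Y$ be a square-integrable random vector in $\mathbb R^k$.

(a) If $Y\sim\mathcal N(0,\Sigma)$, a jointly Gaussian reproduction is optimal, and $0\le\Phi(Y)-\frac12\log|I+\Sigma|\le k/2$.

(b) $\Phi(Y)\ge\Pr(E)\Phi(Y|E)$ for every event $E$.

(c) If $X$ takes values in $\mathbb Z^k$ and $\|Y-X\|\le c$, then $H(X)-c^2/2-2k\le\Phi(Y)\le H(X)+c^2/2$.

(d) If $N\sim\mathcal N(0,\Sigma)$ is independent of $Y$, then $\Phi(Y+N)\ge\Phi(N)$. If also $\Sigma\preceq I/2$, then $\Phi(Y+N)\ge\Phi(N)+\Phi(Y/\sqrt2)$. ◇

See Appendix A for the proof.

### 3.2 The Control Problem Associated with a List

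For $v\in\mathbb R^m$, let $t=Pv$ consist of the first one or two coordinates of $v$. A *list* consists of such a $P$, an integer $d\ge1$ and matrices $L_1,\dots,L_l\in\mathbb Z^{m\times m}$. Matrices with fewer rows are padded with zeros. In this section we assume
$$
\sum_{j=1}^l\|L_jv\|^2\ge2\|t\|^2\quad\text{for all }v\in\mathbb R^m.\tag{6}
$$

Put $D=d+1$ and $T=1+D+l$. Define linear maps $M_k:\mathbb R^m\times\mathbb R^m\to\mathbb R^m$ by
$$
M_k(\zeta,v)=(P\zeta-Pv,\,0)\quad(k\in[\![1,D]\!]),\qquad M_{D+j}(\zeta,v)=2DL_jv\quad(j\in[\![1,l]\!]).
$$
Define the integer matrix $F\succeq0$ by
$$
\|x\|_F^2=\sum_{k=1}^{T-1}\big\|x^{(T-1-k)}-M_k(x^{(T)},x^{(T-1)})\big\|^2.\tag{7}
$$
Up to noise, this cost asks $u_k$ to track $M_k(x_0^{(0)},u_0)$.

We use the normalized variables $z=Px_0^{(0)}/\sqrt\varepsilon$ and $v=u_0/\sqrt\varepsilon$. Let $N_k$ be the image under $M_k$ of a vector with law $\mathcal N(0,k\omega I/\varepsilon)$, independent of $(z,v)$, with padded coordinates omitted. Define
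$$
\check J(v)=\mathcal I(z;v)+\frac r2\mathbb E\|v\|^2+\sum_{k=1}^D\Phi_r(z-t+N_k)+\sum_{j=1}^l\Phi_r(2DL_jv+N_{D+j}).\tag{8}
$$

**Lemma 2.** There is a constant $J_c$, independent of the policy and zero if $\omega=0$, such that $J(\pi)\ge J_c+\varepsilon\check J(v)$ for every policy. Moreover,
$$
J^*=J_c+\varepsilon\inf\check J(v),\qquad J^{\rm G}=J_c+\varepsilon\inf_{\rm Gauss}\check J(v).
$$
The first infimum is over all square-integrable $v$ jointly distributed with $z$. The second is over zero-mean jointly Gaussian pairs $(z,v)$. The cost $J_c+\varepsilon\check J(0)$ is attained by a linear Gaussian policy with $u_0=0$. ◇

For the proof, see Appendix B.

### 3.3 Comparison with a Deterministic First Input

The first input faces a trade-off in (8). Subtracting $t$ from $z$ can shorten $D$ later descriptions, but each $L_jv$ must then be described. The next proposition bounds the net gain with no additive error.

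**Proposition 1.** For every list satisfying (6), every admissible $(\varepsilon,r,\omega)$ and every square-integrable $v$,
$$
\check J(v)-\check J(0)\ge\sum_{j=1}^l\Phi(DL_jv)-d\,\Phi(Dt).\tag{9}
$$
If $v$ is independent of $z$, then $\check J(v)\ge\check J(0)$. ◇

See Appendix C for the proof. In particular, a linear Gaussian policy is optimal among all policies whenever
$$
\sum_{j=1}^l\Phi(L_jv)\ge d\,\Phi(t)\quad\text{for all square-integrable }v.\tag{10}
$$

## 4 Inequalities That Encode a Computation

In this section, $t=(t_1,t_2)$ has two coordinates. We first treat the discrete analogue of (10):
$$
\sum_{j=1}^lH(L_jv)\ge d\,H(t)\quad\text{for all $\mathbb Z^m$-valued $v$ with finite entropy.}\tag{11}
$$

**Proposition 2.** From a Turing machine one can compute a list with $l=2d$ and the following properties.

(i) If the machine does not halt, then (11) holds.

(ii) If it halts, there are constants $c,C>0$ with the following property. For every $\sigma\ge1$ and $z\sim\mathcal N(0,\sigma^2I)$ in $\mathbb R^2$, some $\mathbb Z^m$-valued function $v$ of $z$ satisfies $t=\lfloor z\rfloor$ and
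$$
\mathbb E\|v\|^2\le C\sigma^2,\qquad H(v)\le2\log\sigma+C,\qquad \sum_{j=1}^{2d}H(L_jv)\le(2d-c)\log\sigma+C.
$$
◇

For the proof, see Appendix D. A halting computation yields a finite family of integer matrices. In (ii), these matrices act on the digits of $z$ and save one digit.

By Lemma 1(c), (11) implies (10) up to an additive constant. To remove the constant, we add forms that contribute equally to both sides at high resolution but penalize every nonconstant $t$.

**Proposition 3.** From a list one can compute an integer $\mu\ge1$ with the following property. Append $2\mu$ copies of each of the forms $2t_1$, $2t_2$ and $2(t_1+t_2)$, and replace $d$ by $d+3\mu$. If the original list satisfies (11), the enlarged list satisfies (10). ◇

See Appendix E for the proof. The enlarged list always satisfies (6).

## 5 Properties of Optimal Solutions

### 5.1 Undecidability of Gaussian Optimality

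We can now state the main result.

**Theorem 1.** There is an algorithm that maps a Turing machine to integers $m,T$ and an integer matrix $F\succeq0$ such that Problem 1 with (2) and (3) has the following properties.

(i) If the machine does not halt, then $J^*=J^{\rm G}$ for every admissible $(\varepsilon,r,\omega)$. This value is attained by a linear Gaussian policy with $u_0=0$.

(ii) If the machine halts, there are constants $c,C>0$ such that
$$
J^{\rm G}-J^*\ge c\,\varepsilon\log(1/\varepsilon)-C\varepsilon
$$
for every admissible $(\varepsilon,r,\omega)$ with $\varepsilon\le1$. The same lower bound holds for $J(\pi)-J^*$ whenever $\mathcal I(x_0;u_0)=0$ under $\pi$. ◇

For the proof, see Appendix F. When $r=\omega=0$ and $\varepsilon\le1$, these instances have $J^{\rm G}\le D\varepsilon(1+\log(1/\varepsilon))$. The loss in (ii) is then a nonvanishing fraction of the optimal cost as $\varepsilon\to0$.

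**Corollary 1.** Consider Problem 1 with (2) and (3) in either of two regimes:

- $r=\omega=0$, so that the system and the quadratic cost do not depend on $\varepsilon$.
- $r$ and $\omega$ equal their upper bounds in (4), so that every instance satisfies the assumptions of [5].

In each regime, none of the following properties is decidable from $(m,T,F)$.

(a) Gaussian priors are optimal among all priors at every temperature.

(b) $(J^{\rm G}-J^*)/\varepsilon$ remains bounded as $\varepsilon\to0$.

(c) At every temperature, $J^*$ is attained by a policy whose first input is deterministic and open-loop.

Moreover, the set of data with any one of these properties is not recursively enumerable. ◇

**Proof.** By Theorem 1, each property holds for the constructed data exactly when the machine does not halt. □

The last assertion limits what sufficient conditions can achieve. Any sound, algorithmically checkable family of finite certificates for (a), such as a hierarchy of matrix inequalities, misses some system for which (a) is true. In privacy terms, (c) can be replaced by the property that, at every temperature, some optimal first input discloses nothing about the state.

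**Remark 1.** The quantifier over temperatures and the restriction (4) are part of the result, and $m$ and $T$ depend on the machine. We do not prove undecidability for a single instance at a single temperature, or for $R\succ0$ and $\Sigma_w\succ0$ held fixed as $\varepsilon\to0$. ◇

### 5.2 Hardness of the Gaussian Problem

Proposition 1 also has a consequence at a single temperature.

**Theorem 2.** Consider Problem 1 with (2), (3) and Gaussian priors. Let the input consist of $m$, $T$, an integer matrix $F\succeq0$ and positive rational numbers $\varepsilon,r,\omega$ written in binary. It is NP-hard to compute $J^{\rm G}$ within additive error $\varepsilon$. It is coNP-hard to decide whether some optimal solution has $\Sigma_{\rho_0}=0$. ◇

See Appendix G for the proof. Unless $\mathrm P=\mathrm{NP}$, no method, including alternating optimization, reaches this accuracy on all instances in polynomial time. Under the same assumption, the sufficient conditions in [5] cannot be completed to a polynomial-time test for determinism of the optimal policy at a given time step.

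## 6 Conclusion

We showed that optimality of Gaussian priors at all temperatures is undecidable for finite-horizon MIOCPs whose input weight and noise covariance are zero or at most proportional to the temperature. The first input can write a code in its digits, and whether some code is profitable can depend on an arbitrary computation. Restricting to Gaussian priors leaves an NP-hard problem.

The decidability of Gaussian optimality for fixed positive definite input weight and noise covariance, and for single-input systems, is not settled here.

## Appendix A. Proof of Lemma 1

(a) By reverse water-filling [20, Chapter 10], a jointly Gaussian reproduction is optimal. An eigenvalue $\lambda$ of $\Sigma$ contributes $\lambda/2$ if $\lambda\le1$, and $(1+\log\lambda)/2$ otherwise. This exceeds $\frac12\log(1+\lambda)$ by an amount in $[0,\frac12]$.

(b) A reproduction $U$ satisfies $\mathcal I(Y;U)=\mathcal I(Y,1_E;U)\ge\Pr(E)\,\mathcal I(Y;U|E)$. The quadratic term obeys the same bound.

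(c) The upper bound follows from $U=X$. For the lower bound, note that
$$
\sum_{x\in\mathbb Z^k}e^{-\|x-u\|^2/4}\le(1+2\sqrt\pi)^k\le e^{2k}
$$
for every $u$. For any reproduction $U$ of $Y$, Gibbs' inequality gives
$$
H(X|U)\le\tfrac14\mathbb E\|X-U\|^2+2k\le\tfrac12\mathbb E\|Y-U\|^2+c^2/2+2k.
$$
Now add $\mathcal I(X;U)\le\mathcal I(Y;U)$.

(d) Let $U$ reproduce $Y+N$ and put $e=U-Y$. Then
$$
\mathcal I(Y+N;U)=\mathcal I(Y;U)+\mathcal I(N;U,Y)\ge\mathcal I(Y;U)+\mathcal I(N;e).
$$
Since $Y+N-U=N-e$, the first claim follows. If $\Sigma\preceq I/2$, then (1) gives $\mathcal I(N;e)\ge\mathbb E[N^\top e-\frac14\|e\|^2]$. The objective of $U$ is therefore at least
$$
\mathcal I(Y;U)+\tfrac14\mathbb E\|e\|^2+\tfrac12\mathbb E\|N\|^2\ge\Phi(Y/\sqrt2)+\Phi(N).\qquad\square
$$

## Appendix B. Proof of Lemma 2

For $k\in[\![1,T-1]\!]$, put $y_k=M_k(x_k^{(k)},x_k^{(k-1)})$. By (2), the pair $(x_k^{(k)},x_k^{(k-1)})$ equals $(x_0^{(0)},u_0)$ plus an independent vector with law $\mathcal N(0,k\omega I)$. Hence the law of $y_k$ depends on the policy only through $\pi_0$. The vectors $y_k/\sqrt\varepsilon$ are the arguments of $\Phi_r$ in (8).

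At $x=x_T$, the $k$th vector in (7) is $u_k-y_k$ plus a fixed linear function of $w_k,\dots,w_{T-1}$. This function has mean zero and is independent of $(x_k,u_k)$. Therefore
$$
J(\pi)=J_c+\varepsilon\mathcal I(x_0;u_0)+\frac r2\mathbb E\|u_0\|^2+\sum_{k=1}^{T-1}\Big\{\varepsilon\mathcal I(x_k;u_k)+\frac12\mathbb E\|u_k-y_k\|^2+\frac r2\mathbb E\|u_k\|^2\Big\}.
$$
We have $\mathcal I(x_0;u_0)\ge\mathcal I(z;v)$ and $\mathcal I(x_k;u_k)\ge\mathcal I(y_k;u_k)$. Equality holds when $u_0$ is generated from $z$ and $u_k$ from $y_k$. The later stages can thus be optimized separately, which gives (8). If $(z,v)$ is zero-mean Gaussian, (5) and Lemma 1(a) show that linear Gaussian policies attain these stage optima. □

## Appendix C. Proof of Proposition 1

By (4), for $k\le D$ the covariance of $z+N_k$ is $(1+2k\omega)I/\varepsilon\preceq2I/\varepsilon$. Since ${\rm Tr}F\ge\|2DL_j\|^2$, the covariance of $N_{D+j}$ is at most $I/2$. We may assume $\mathcal I(z;v)<\infty$.

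We first bound the gain in the first $D$ tracking terms. Fix $k\le D$ and put $Z=z+N_k$. We claim that
$$
D\,\Phi_r(Z)\le D\,\Phi_r(Z-t)+\mathcal I(Z;t)+d\,\Phi(Dt)+2D^2r\,\mathbb E\|t\|^2.\tag{12}
$$

Let $U$ reproduce $Z-t$ and let $V$ reproduce $t$, both with finite objectives. Replacing $U$ by $\mathbb E[Z-t|U]/(1+r)$ does not increase its objective, so we assume $\mathbb E[Z-t|U]=(1+r)U$. Put $e=t-V$ and consider two estimates of $Z$:
$$
Z_1=U+t+de,\qquad Z_2=U+t-e=U+V.
$$
By data processing and the chain rule,
$$
\begin{aligned}
\mathcal I(Z;Z_1)&\le\mathcal I(Z;U,t)=\mathcal I(Z;t)+\mathcal I(Z-t;U)-\mathcal I(t;U),\\
\mathcal I(Z;Z_2)&\le\mathcal I(Z,t;U,V)\le\mathcal I(Z-t;U)+\mathcal I(t;V).
\end{aligned}
$$
For $\psi(y)=\frac12\|Z-y\|^2+\frac r2\|y\|^2$, the terms linear in $e$ cancel in
$$
\psi(Z_1)+d\,\psi(Z_2)=D\,\psi(U+t)+\tfrac12(1+r)Dd\,\|e\|^2.
$$
We bound $\Phi_r(Z)$ once using $Z_1$ and $d$ times using $Z_2$. Since $1+r\le D$, this yields
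$$
\begin{aligned}
D\,\Phi_r(Z)\le{}&D\Big\{\mathcal I(Z-t;U)+\tfrac12\mathbb E\|Z-t-U\|^2+\tfrac r2\mathbb E\|U\|^2\Big\}+\mathcal I(Z;t)\\
&+d\Big\{\mathcal I(t;V)+\tfrac{D^2}2\mathbb E\|e\|^2\Big\}+\Big\{Dr\,\mathbb E[U^\top t]-\mathcal I(t;U)\Big\}+\tfrac{Dr}2\mathbb E\|t\|^2.
\end{aligned}
$$

To bound the third brace, put $\hat Z=\mathbb E[Z|U]$. Then
$$
(1+r)\mathbb E[U^\top t]=\mathbb E[\hat Z^\top t]-\mathbb E\|\mathbb E[t|U]\|^2\le\mathbb E[\hat Z^\top t].
$$
Jensen's inequality gives $\mathbb Ee^{a^\top\hat Z}\le e^{\|a\|^2/\varepsilon}$ for every $a$. Apply (1) to $\lambda\hat Z^\top t-\lambda^2\|t\|^2/\varepsilon$ with $\lambda=Dr/(1+r)$. The third brace is then at most $\lambda^2\mathbb E\|t\|^2/\varepsilon\le D^2r\,\mathbb E\|t\|^2$. Taking infima over $U$ and $V$ proves (12).

Since $\mathcal I(Z;t)\le\mathcal I(z;v)$, averaging (12) over $k\le D$ gives
$$
\mathcal I(z;v)+\sum_{k=1}^D\big\{\Phi_r(z-t+N_k)-\Phi_r(z+N_k)\big\}\ge-d\,\Phi(Dt)-2D^2r\,\mathbb E\|t\|^2.
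$$

For the remaining terms, (5), Lemma 1(d) and $r\le1$ give
$$
\Phi_r(2DL_jv+N_{D+j})-\Phi_r(N_{D+j})\ge\Phi(DL_jv)+D^2r\,\mathbb E\|L_jv\|^2.
$$
Summing these inequalities and using (6) proves (9).

If $v$ is independent of $z$, then (5) and the first part of Lemma 1(d) show that every term in (8) is at least its value at $v=0$. □

## Appendix D. Proof of Proposition 2

### D.1 Relations Associated with a Machine

We use the standard description of a Turing machine by rewriting rules [21]. There are disjoint finite alphabets $\mathsf L,\mathsf Q,\mathsf R$ for the left part of the tape, the state and the right part of the tape, including end markers. A configuration is a word in $\mathsf L^*\mathsf Q\mathsf R^*$. A rule $W\to W'$ has $W\in\mathsf L\mathsf Q\mathsf R$ and $W'\in\mathsf L^*\mathsf Q\mathsf R^*$, and it takes $\alpha W\beta$ to $\alpha W'\beta$. There is at most one rule for each $W$. The machine runs through configurations $C_0,C_1,\dots$ and halts when no rule applies.

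Introduce further letters $0,1,a_1,a_2,b_1,b_2,\mathsf s,\mathsf p$. For $i,j\in\{1,2\}$ and every rule $W\to W'$, impose the relations
$$
\begin{gathered}
b_ig=gb_i\ \ (g\in\mathsf L),\qquad a_jg=ga_j\ \ (g\in\mathsf R),\qquad \mathsf p=\mathsf sC_0,\\
b_iW'a_j=W\ \ (i=j),\qquad b_iW'a_j=0\ \ (i\ne j).
\end{gathered}\tag{13}
$$

We split these relations into products of two letters. Add a letter $[W]$ for every prefix $W$, of length at least two, of a side of a relation. Put $[g]=g$ for a single letter, and let $\mathcal G$ be the resulting alphabet. A triple $(f,g,h)$ stands for $fg=h$. Let $\mathcal T$ consist of the following triples:

- $(1,g,g)$, $(g,1,g)$, $(0,g,0)$ and $(g,0,0)$ for every $g\in\mathcal G$;
- $([W],g,[Wg])$ for every prefix $Wg$ as above;
- $([W_1],1,[W_2])$ for every relation $W_1=W_2$.

A *move* replaces a factor $fg$ of a word by $h$, or conversely, where $(f,g,h)\in\mathcal T$. One application of a relation takes at most $c_0$ moves, for a computable integer $c_0$.

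### D.2 An Entropic Rank of Words

Let $\Gamma=(\Gamma_g)_{g\in\mathcal G}$ be an integer random vector with finite entropy and $\Gamma_0=0$. Primes denote independent copies. Put $H_1=H(\Gamma_1)$ and
$$
\delta=H(\Gamma|\Gamma_1)+\sum_{(f,g,h)\in\mathcal T}\ \sum_{\pm}\Big\{H\big((\Gamma'_1,\Gamma'_f)\pm(\Gamma_g,\Gamma_h)\big)-H(\Gamma_1,\Gamma_f)\Big\}.\tag{14}
$$
Each brace equals $\mathcal I\big(\Gamma;(\Gamma'_1,\Gamma'_f)\pm(\Gamma_g,\Gamma_h)\big)$ and is nonnegative. Informally, $\delta$ measures how far the assignments $\Gamma_1\mapsto\Gamma_g$ are from additive maps that satisfy the relations.

An *arrow* $\alpha\xrightarrow{g}\beta$ between distinct nodes is the random vector $\Gamma_ge_\alpha-\Gamma_1e_\beta$, where the $e_\alpha$ are unit vectors indexed by nodes. Each arrow uses its own independent copy of $\Gamma$. For a finite collection $S$ of arrows, let $\mathsf E(S)$ be the entropy of their sum. Put $\Delta(S'|S)=\mathsf E(S,S')-\mathsf E(S)$.

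For a single arrow $c$, $\Delta(c|S)$ is the mutual information between its copy of $\Gamma$ and the total sum. It is therefore nonnegative. By data processing, it does not increase when $S$ is enlarged. We need two further facts.

First, if no arrow of $S$ touches $\beta$, then
$$
H_1\le\Delta(\alpha\xrightarrow{g}\beta\,|\,S)\le H_1+\delta.\tag{15}
$$
Indeed, coordinate $\beta$ of the sum reveals $\Gamma_1$, and $H(\Gamma)\le H_1+\delta$.

Second, let $(f,g,h)\in\mathcal T$ and let $\alpha,\beta,\gamma$ be distinct nodes. For $c_1=\alpha\xrightarrow{f}\beta$, $c_2=\beta\xrightarrow{g}\gamma$ and $c_3=\alpha\xrightarrow{h}\gamma$,
$$
\Delta(c_3|c_1,c_2)\le2\delta,\qquad\Delta(c_2|c_1,c_3)\le2\delta.\tag{16}
$$
For the first bound, let $c_3,c_1,c_2$ use $\Gamma,\Gamma',\Gamma''$, respectively. Their sum is a function of
$$
(\Gamma'_1,\Gamma'_f)+(\Gamma_g,\Gamma_h)\quad\text{and}\quad(\Gamma''_1,\Gamma''_g)+(\Gamma_1,\Gamma_g).
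$$
These two vectors are conditionally independent given $\Gamma$. By (14), each has mutual information at most $\delta$ with $\Gamma$, which proves the bound. For the second bound, let $c_2,c_1,c_3$ use $\Gamma,\Gamma',\Gamma''$ and argue in the same way with
$$
(\Gamma'_1,\Gamma'_f)-(\Gamma_g,\Gamma_h)\quad\text{and}\quad(\Gamma''_1,\Gamma''_h)+(\Gamma_1,\Gamma_h).
$$

An arrow labelled $0$ into $\beta$ is $-\Gamma_1e_\beta$, whatever its initial node. Denote it by $o_\beta$. For a nonempty word $W$, let $S_W$ be a path of arrows on distinct nodes that spells $W$ and ends at $\beta$. Define
$$
{\rm rk}(W)=\Delta(o_\beta|S_W)\in[0,H_1].
$$

**Lemma 3.** For all letters $f,g$ and nonempty words $W$, the following hold.

(a) ${\rm rk}(0)\le\delta$ and $H(\Gamma_g)\le{\rm rk}(g)+\delta$.

(b) A move changes ${\rm rk}$ by at most $5\delta$.

(c) ${\rm rk}(fW)\le{\rm rk}(W)$ and ${\rm rk}(Wg)\le{\rm rk}(W)+2\delta$.

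(d) ${\rm rk}(fW)+{\rm rk}(Wg)\le{\rm rk}(W)+{\rm rk}(fWg)+3\delta$. ◇

Part (d) is an approximate form of the Frobenius rank inequality.

**Proof.** (a) The quantity ${\rm rk}(0)=H(\Gamma_1+\Gamma_1')-H_1$ is the term of (14) with triple $(0,1,0)$ and sign $+$. Also,
$$
{\rm rk}(g)=H(\Gamma_g,\Gamma_1+\Gamma_1')-H(\Gamma_g,\Gamma_1)\ge H(\Gamma_g)+H_1-(H_1+\delta).
$$

(b) Let $c_1,c_2,c_3$ be as in (16), and suppose that $S$ does not touch the middle node. Both $\mathsf E(S,c_1,c_2)$ and $\mathsf E(S,c_1,c_3)$ lie between $\mathsf E(S,c_1,c_2,c_3)-2\delta$ and $\mathsf E(S,c_1,c_2,c_3)$. Together with (15), this gives
$$
-2\delta\le\mathsf E(S,c_1,c_2)-\mathsf E(S,c_3)-H_1\le3\delta.
$$
Take for $S$ the rest of the path, once with and once without the additional arrow $o$ at its end, and subtract.

(c), (d) The first inequality in (c) holds because $S_{fW}$ contains $S_W$. Let $S=S_{Wg}$ extend $S_W$ by $\beta\xrightarrow{g}\gamma$. By (16) for the triple $(0,g,0)$, we have $\Delta(o_\gamma|S,o_\beta)\le2\delta$. Hence
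$$
{\rm rk}(W)+2\delta\ge\Delta(o_\beta,o_\gamma|S)={\rm rk}(Wg)+\Delta(o_\beta|S,o_\gamma),\tag{17}
$$
which completes (c).

Let $S'=S_{fWg}$ extend $S$ at its initial node. Then
$$
\Delta(o_\beta|S,o_\gamma)\ge\Delta(o_\beta|S',o_\gamma)\ge\Delta(o_\beta|S')-{\rm rk}(fWg).
$$
Writing $c$ for the last arrow of $S'$ and using (15), we obtain
$$
\Delta(o_\beta|S')={\rm rk}(fW)+\Delta(c|S_{fW},o_\beta)-\Delta(c|S_{fW})\ge{\rm rk}(fW)-\delta.
$$
Substitution into (17) proves (d). □

### D.3 The Nonhalting Case

Suppose that the machine does not halt. By Lemma 3(c) and (d),
$$
{\rm rk}(C_{k+1})\ge{\rm rk}(b_1C_{k+1}a_1)+{\rm rk}(b_2C_{k+1}a_2)-{\rm rk}(b_1C_{k+1}a_2)-5\delta.
$$
Move $b_i$ and $a_j$ inward by (13) until they meet the factor just rewritten. The first two words then reduce to $C_k$, and the third reduces to $0$. The length of $C_k$ grows at most linearly, so each reduction takes $O(k+1)$ moves. Thus
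$$
{\rm rk}(C_{k+1})\ge2\,{\rm rk}(C_k)-c_1(k+1)\delta,
$$
where the integer $c_1$ is computable from $c_0$ and the lengths of $C_0$ and the rules.

Iterating gives ${\rm rk}(C_0)\le2^{-k}H_1+2c_1\delta$ for every $k$, and hence ${\rm rk}(C_0)\le2c_1\delta$. The relation $\mathsf p=\mathsf sC_0$ and Lemma 3 now yield
$$
H(\Gamma_{\mathsf p})\le c_2\delta,\qquad c_2=2c_1+5c_0+1.\tag{18}
$$

It remains to eliminate the independent copies. Let $v=(X,Y)$, where $X$ and $Y$ are integer vectors indexed by $\mathcal G\setminus\{0\}$, and put $X_0=Y_0=0$. Order the coordinates so that $t=(X_1,Y_1)$. Define
$$
V^\pm_{fgh}=(X_1,X_f)\pm(Y_g,Y_h),\qquad G_0=H(X)+H(Y)-H(t),
$$
$$
G=G_0+\sum_{(f,g,h)\in\mathcal T}\ \sum_\pm\Big\{H(V^\pm_{fgh})+H(V^+_{f1f})-H(t)+3G_0\Big\}.
$$
Let $v$ have finite entropy, and let $\delta_x$ be the quantity (14) for the law of $Y$ given $X=x$. We claim that $\mathbb E\,\delta_X\le G$.

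Both $\mathcal I(X;Y)$ and $H(Y|Y_1,X)$ are at most $G_0$. Let $Y'$ be a conditionally independent copy of $Y$ given $X$, and consider
$$
Z=(Y'_1,Y'_f)\pm(Y_g,Y_h).
$$
This is a function of $(Y,Y')$. It also equals $V'-V$, where $V=V^\mp_{fgh}$ and $V'=(X_1,X_f)+(Y'_1,Y'_f)$. The vector $V'$ has the law of $V^+_{f1f}$. Submodularity of entropy gives
$$
H(Z)+H(Y,Y',V,V')\le H(Y,Y')+H(V,V').
$$
The variables $(Y,Y',V,V')$ determine $X_1$, so their joint entropy is at least $H(X_1)+2H(Y|X)$. Therefore
$$
H(Z)\le H(V)+H(V')-H(X_1)+2G_0.
$$
Since $H(Y_1,Y_f|X)\ge H(Y_1)-G_0$, we obtain
$$
H(Z|X)-H(Y_1,Y_f|X)\le H(V)+H(V')-H(t)+3G_0.
$$
Summing over triples and signs proves the claim.

Averaging (18) over $X$ now gives $H(Y_{\mathsf p}|X)\le c_2G$. We also have $H(t)\le H(X)+H(Y_1-Y_{\mathsf p})+H(Y_{\mathsf p}|X)$. Hence
$$
\big\{H(X)+H(Y_1-Y_{\mathsf p})-H(t)\big\}+c_2G\ge0.\tag{19}
$$
The left side is a sum of some number $d$ of expressions $H(Lv)+H(L'v)-H(t)$ with integer matrices $L,L'$. These $2d$ matrices form our list. They can be computed without knowing whether the machine halts, and (19) proves (i).

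### D.4 The Halting Case

Suppose that the machine halts at $C_K$. We construct integer matrices $\mathsf M_g$ that satisfy (13), with $I-\mathsf M_{\mathsf p}$ singular.

For a configuration $C$ and words $\varphi,\psi\in\{1,2\}^*$, put $\iota(C,\varphi,\psi)=1$ if $\varphi=\psi$, $|\varphi|\le K$, and $C$ reaches $C_K$ in exactly $K-|\varphi|$ steps. Otherwise put $\iota=0$. Here $|\cdot|$ denotes length. Each configuration has finitely many predecessors, so $\iota$ has finite support. Choose $\Lambda$ with $|C|+|\varphi|\le\Lambda$ on this support.

Index the coordinates by the disjoint union of the left pairs $(\alpha,\varphi)\in\mathsf L^*\times\{1,2\}^*$ and the right pairs $(\beta,\psi)\in\mathsf R^*\times\{1,2\}^*$ of total length at most $\Lambda$. Let $\nu$ be their number. Unit vectors indexed by longer pairs are read as zero. Define
$$
\begin{aligned}
e_{(\alpha,\varphi)}^\top\mathsf M_g&=e_{(\alpha g,\varphi)}^\top\quad(g\in\mathsf L),&
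e_{(\alpha,\varphi)}^\top\mathsf M_{b_i}&=e_{(\alpha,i\varphi)}^\top,\\
\mathsf M_ge_{(\beta,\psi)}&=e_{(g\beta,\psi)}\quad(g\in\mathsf R),&
\mathsf M_{a_j}e_{(\beta,\psi)}&=e_{(\beta,j\psi)},
\end{aligned}
$$
$$
e_{(\alpha,\varphi)}^\top\mathsf M_qe_{(\beta,\psi)}=\iota(\alpha q\beta,\varphi,\psi)\quad(q\in\mathsf Q).
$$
All other entries of these matrices are zero. Put $\mathsf M_0=0$ and $\mathsf M_1=I$, and write $\mathsf M_W$ for the product along a word $W$.

The commutation relations in (13) are immediate. For a rule $W\to W'$, both $\mathsf M_{b_iW'a_j}$ and $\mathsf M_W$ are supported on left rows and right columns. Their entries there are, respectively,
$$
\iota(\alpha W'\beta,i\varphi,j\psi)\qquad\text{and}\qquad\iota(\alpha W\beta,\varphi,\psi).
$$
The first vanishes if $i\ne j$. If $i=j$, they agree, because $\alpha W\beta$ has the unique successor $\alpha W'\beta$ and in particular differs from $C_K$.

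Let $e_{\rm L}$ and $e_{\rm R}$ be the unit vectors of the two empty pairs. Then $e_{\rm L}^\top\mathsf M_{C_0}e_{\rm R}=1$. Put $\mathsf M_{\mathsf s}=e_{\rm R}e_{\rm L}^\top$, $\mathsf M_{\mathsf p}=\mathsf M_{\mathsf s}\mathsf M_{C_0}$ and $\mathsf M_{[W]}=\mathsf M_W$. Now $\mathsf M_f\mathsf M_g=\mathsf M_h$ for all $(f,g,h)\in\mathcal T$, and $\mathsf M_{\mathsf p}e_{\rm R}=e_{\rm R}$.

Given $\sigma\ge1$, put $\Theta=\lceil\sigma^{1/\nu}\rceil$ and $\langle\xi\rangle=\sum_{i=1}^\nu\xi_i\Theta^{i-1}$. Write $\lfloor z_1\rfloor=\langle\xi\rangle$ and $\lfloor z_2\rfloor=\langle\eta\rangle$, where $\xi,\eta\in\mathbb Z^\nu$ have their first $\nu-1$ entries in $[\![0,\Theta-1]\!]$. Then $\mathbb E\|\xi\|^2$ and $\mathbb E\|\eta\|^2$ are $O(\Theta^2)$, with constants independent of $\sigma$. Define
$$
X_g=\langle\mathsf M_g\xi\rangle,\qquad Y_g=\langle\mathsf M_g\eta\rangle.
$$
This gives $t=\lfloor z\rfloor$ and $\mathbb E\|v\|^2=O(\sigma^2)$.

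An integer random variable with second moment $O(\Theta^2)$ has entropy at most $\log\Theta+O(1)$. The vectors $X$, $Y$ and $V^\pm_{fgh}$ are functions of $\xi$, $\eta$ and $\xi\pm\mathsf M_g\eta$, respectively. Each therefore has entropy at most $\nu\log\Theta+O(1)=\log\sigma+O(1)$.

Finally, $Y_1-Y_{\mathsf p}$ is a function of $(I-\mathsf M_{\mathsf p})\eta$, which is determined by $\nu-1$ of its coordinates. Its entropy is at most $(1-1/\nu)\log\sigma+O(1)$. This proves (ii) with $c=1/\nu$. □

## Appendix E. Proof of Proposition 3

For a square-integrable $t$ in $\mathbb R^2$, put $t_3=-t_1-t_2$ and
$$
\tau(t)=2\sum_{i=1}^3\Phi(2t_i)-3\Phi(t).
$$
The next lemma says that if $\tau(t)$ is small, nearly all of the cost of $t$ comes from a rare event.

**Lemma 4.** We have $\tau(t)\ge0$. There is an absolute integer constant $c_*$ such that, for every $\tau>\tau(t)$, some event $E$ on an extension of the probability space satisfies
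$$
\Pr(E)\le c_*\tau,\qquad\Phi(t)\le\Pr(E)\Phi(t|E)+c_*\tau.
$$
◇

**Proof.** Let $U_i$ reproduce $t_i$, and put $e_i=t_i-U_i$. Any two of the $U_i$ give a linear estimate of $t$ with squared error at most $3(e_i^2+e_j^2)$. They are conditionally independent given $t$, so
$$
\Phi(t)\le\mathcal I(t_i;U_i)+\mathcal I(t_j;U_j)-\mathcal I(U_i;U_j)+\tfrac32\mathbb E[e_i^2+e_j^2].
$$
Sum over the three pairs, and choose $U_i$ with $\mathcal I(t_i;U_i)+2\mathbb Ee_i^2$ sufficiently close to $\Phi(2t_i)$. We obtain
$$
\sum_{i<j}\mathcal I(U_i;U_j)+\sum_i\mathbb Ee_i^2\le\tau.\tag{20}
$$
This holds for every $\tau>\tau(t)$, so $\tau(t)\ge0$.

If $\tau$ exceeds a small absolute constant, take $E$ to be the whole space. We may thus assume that $\tau$ is sufficiently small. All implied constants below are absolute.

*Step 1: concentration.* Put $\psi_i(\theta)=|\mathbb Ee^{\mathrm i\theta U_i}|$. Since $\sum_iU_i=-\sum_ie_i$, (20) and Pinsker's inequality give
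$$
|\psi_k(\theta)-\psi_i(\theta)\psi_j(\theta)|\le\sqrt{3\tau}+\sqrt{2\tau}\le4\sqrt\tau
$$
for $\theta\in[0,1]$ and $\{i,j,k\}=\{1,2,3\}$. The continuous function $\Psi=\max_i\psi_i$ satisfies $\Psi(0)=1$ and $\Psi(1-\Psi)\le4\sqrt\tau$. Hence $\Psi\ge1-8\sqrt\tau$ on $[0,1]$. The displayed inequality then gives $\psi_i\ge1-12\sqrt\tau$ for every $i$.

For an independent copy $U_i'$, it follows that $\mathbb E[1-\cos\theta(U_i-U_i')]\le24\sqrt\tau$. Let $\chi(y)=\max(-1,\min(1,y))$. We integrate over $\theta\in[0,1]$ and use $1-(\sin y)/y\ge\chi(y)^2/7$. Fixing a suitable value of $U_i'$ yields a constant $m_i$ with $\mathbb E\chi(U_i-m_i)^2=O(\sqrt\tau)$.

For $|\eta|\le1$ we have $|\chi(y+\eta)-\eta|\le2|\chi(y)|$. By the intermediate value theorem, moving $m_i$ by $O(\tau^{1/4})$ therefore also achieves $\mathbb E\chi(U_i-m_i)=0$. With this choice, put
$$
y_i=U_i-m_i,\qquad\chi_i=\chi(y_i),\qquad\bar y=\sum_iy_i,\qquad s=\sum_i\mathbb E\chi_i^2=O(\sqrt\tau).
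$$

*Step 2: improvement to $s=O(\tau)$.* The event $E_0=\{\max_i|y_i|\le1\}$ has probability at least $1-s$. Since $\mathbb E\chi_i=0$, we have $|\mathbb E[\bar y1_{E_0}]|\le3s$. As $\bar y=-\sum_ie_i-\sum_im_i$, it follows that $\sum_im_i=O(\sqrt\tau)$ and $\mathbb E\bar y^2=O(\tau)$.

Apply (1) to $-\chi_i\chi_j$, using $e^{-a}\le1-a+a^2$ for $|a|\le1$. This gives $-\mathbb E[\chi_i\chi_j]\le\tau+s^2=O(\tau)$ for $i\ne j$, and hence
$$
\mathbb E\Big(\sum_i\chi_i\Big)^2\ge s-O(\tau).\tag{21}
$$

On the other hand, we have the pointwise bound
$$
\Big(\sum_i\chi_i\Big)^2\le\frac34\sum_i\chi_i^2+12\bar y^2.\tag{22}
$$
To see it, first let $\bar y=0$. By symmetry assume $y_1,y_2\ge0$. If $y_1+y_2\le1$, then $\sum_i\chi_i=0$. Otherwise, $0\le\sum_i\chi_i=\chi_1+\chi_2-1\le(\chi_1+\chi_2)/2$. In both cases $(\sum_i\chi_i)^2\le\frac12\sum_i\chi_i^2$. For general $\bar y$, replace $y_3$ by $y_3-\bar y$. Since $\chi$ is 1-Lipschitz, we get $|\sum_i\chi_i|\le(\frac12\sum_i\chi_i^2)^{1/2}+2|\bar y|$, which implies (22).

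Combining (21) and (22) gives $s=O(\tau)$.

*Step 3: the rare event.* Let $E$ be the event that at least two of the $|y_i|$ exceed one. For each pair, apply (1) to $\log(1/\tau)\,1_{\{|y_i|>1,\ |y_j|>1\}}$. Summing gives
$$
\Pr(E)\log(1/\tau)\le3(\tau+s^2/\tau)=O(\tau).
$$
Thus both $\Pr(E)$ and $H(1_E)$ are $O(\tau)$.

Outside $E$, we have $|y_i|\le2|\chi_i|+|\bar y|$ for each $i$. Since $t_i-m_i=y_i+e_i$,
$$
\mathbb E\big[\|t-(m_1,m_2)\|^21_{E^c}\big]=O(\tau).
$$
Estimate $t$ by the constant $(m_1,m_2)$ outside $E$, and by a nearly optimal reproduction for its conditional law on $E$. The resulting $U$ satisfies $\mathcal I(t;U)\le H(1_E)+\Pr(E)\mathcal I(t;U|E)$. This proves the lemma. □

We now prove the proposition. Applying (11) to $\lfloor v\rfloor$ and using Lemma 1(c) gives
$$
\sum_j\Phi(L_jv)\ge d\,\Phi(t)-c_3,\qquad c_3=d+\sum_j\big(m\|L_j\|^2+2m\big),
$$
for every square-integrable $v$. Take $\tau>\tau(t)$ and the event $E$ of Lemma 4. Apply the last inequality to the law of $v$ given $E$. By Lemma 1(b),
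$$
\sum_j\Phi(L_jv)\ge\Pr(E)\big\{d\,\Phi(t|E)-c_3\big\}\ge d\,\Phi(t)-c_*(d+c_3)\tau.
$$
Put $\mu=c_*(d+c_3)$ and let $\tau\downarrow\tau(t)$. Then $\sum_j\Phi(L_jv)+\mu\,\tau(t)\ge d\,\Phi(t)$, which is (10) for the enlarged list. □

## Appendix F. Proof of Theorem 1

Given a machine, form the list of Proposition 2 and enlarge it by Proposition 3. The enlarged list again has $l=2d$ and satisfies (6). If the machine does not halt, it satisfies (10). If the machine halts, Proposition 2(ii) remains true for it, because each appended form has entropy at most $\log\sigma+O(1)$ at $t=\lfloor z\rfloor$.

We next arrange that Gaussian vectors satisfy (10) up to a constant, whether or not the machine halts. Consider the sentence
$$
\exists C>0\ \ \forall\Sigma\succeq0:\qquad|I+P\Sigma P^\top|^d\le C\prod_{j=1}^l|I+L_j\Sigma L_j^\top|.\tag{23}
$$
Its truth can be decided, because the first-order theory of the real field is decidable [22]. By Lemma 1(a), it holds exactly when $\sum_j\Phi(L_jv)-d\,\Phi(t)$ is bounded below over zero-mean Gaussian $v$.

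Every nonhalting machine passes the test (23). Some halting machine must pass it too, since otherwise the test would decide the halting problem. Fix one such machine. If the given machine fails the test, then it halts, and our algorithm replaces it by the fixed machine. We may therefore assume (23). The algorithm outputs the data $(m,T,F)$ of Section 3.2.

If the machine does not halt, Proposition 1 and (10), applied to $Dv$, give $\check J(v)\ge\check J(0)$ for all $v$. Lemma 2 then proves (i).

Suppose that the machine halts. Let $\varepsilon\le1$ and $\sigma=\varepsilon^{-1/2}$, and take $v$ from Proposition 2(ii). The constants below do not depend on the admissible parameters. Since $r\le\sigma^{-2}$ and the $N_k$ have bounded covariances,
$$
\begin{gathered}
\mathcal I(z;v)\le2\log\sigma+O(1),\qquad r\,\mathbb E\|v\|^2=O(1),\\
\Phi_r(z-t+N_k)=O(1),\qquad\Phi_r(2DL_jv+N_{D+j})\le H(L_jv)+O(1).
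\end{gathered}
$$
The last two bounds use $U=0$ and $U=2DL_jv$, respectively. Hence $\check J(v)\le(2D-c)\log\sigma+O(1)$. On the other hand, $\check J(0)\ge D\,\Phi(z)\ge2D\log\sigma$. By Lemma 2,
$$
J^*\le J_c+\varepsilon\check J(0)-\tfrac c2\,\varepsilon\log(1/\varepsilon)+O(\varepsilon).
$$
Proposition 1 and (23) give $J^{\rm G}\ge J_c+\varepsilon\check J(0)-O(\varepsilon)$. If $\mathcal I(x_0;u_0)=0$, the last assertion of Proposition 1 gives $J(\pi)\ge J_c+\varepsilon\check J(0)$. This proves (ii). □

## Appendix G. Proof of Theorem 2

It is NP-complete to decide whether a graph with $n$ vertices and $e$ edges has a cut with at least $\kappa$ edges, where $1\le\kappa\le e$ [23]. Put $m=n+1$ and $v=(t,y_1,\dots,y_n)$, with $t$ scalar. Take $e+1$ copies of each of the forms $y_i$ and $y_i-t$, and one form $y_i+y_j-t$ for each edge $\{i,j\}$. Call these forms $\ell_1,\dots,\ell_l$.

Subject to $t=1$, the number of nonzero forms is minimized at some $y\in\{0,1\}^n$. The minimum is $n(e+1)+e$ minus the size of a maximum cut. Put
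$$
d=n(e+1)+e-\kappa+1,\qquad\Lambda=m\cdot m!,\qquad L_j=\Lambda\ell_j.
$$
This list satisfies (6). The desired cut exists exactly when some vector with $t=1$ has at most $d-1$ nonzero forms.

Form $(m,T,F)$ as in Section 3.2, and put $b=T(2+\log(3D\Lambda))$. Choose $\varepsilon$ to be a power of $1/2$ with $\varepsilon\le1/(2T\,{\rm Tr}F)$ and $\log\sigma\ge b+3$, where $\sigma=\varepsilon^{-1/2}$. Set $r=\omega=\varepsilon^2$. These parameters are admissible, and the instance can be written in polynomial time. Put $J_0=J_c+\varepsilon\check J(0)$.

Suppose first that there is no such cut. Let $v$ be zero-mean Gaussian with ${\rm Var}(t)>0$, and let $\mathcal S=\{j:{\rm Var}(L_jv)<{\rm Var}(t)\}$. If the form $t$ were in the span of $\{\ell_j\}_{j\in\mathcal S}$, Cramer's rule would express it with coefficients whose absolute values sum to at most $\Lambda$. The triangle inequality for standard deviations would then give ${\rm Var}(t)<{\rm Var}(t)$, which is impossible.

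Some vector with $t=1$ is therefore annihilated by all forms in $\mathcal S$, so at least $d$ indices lie outside $\mathcal S$. It follows that $\sum_j\Phi(L_jv)\ge d\,\Phi(t)$, which also holds when ${\rm Var}(t)=0$. By Proposition 1 and Lemma 2, $J^{\rm G}=J_0$, and this value is attained with $\Sigma_{\rho_0}=0$.

Suppose now that the cut exists, with indicator vector $y$. Take $v=(z+g)(1,y)$, where $g\sim\mathcal N(0,1)$ is independent of $z$. Then $\mathcal I(z;v)\le\log\sigma+1$. Each of the at most $d-1$ nonzero forms gives a Gaussian argument in (8) with variance at most $9D^2\Lambda^2\sigma^2$. Our choice of $\varepsilon$ ensures $9D^2\Lambda^2\varepsilon\le1$. By (5), each such form contributes at most $\log\sigma+\log(3D\Lambda)+1$. Every other term in (8) is at most one. Therefore
$$
\check J(v)\le d\log\sigma+b,\qquad\check J(0)\ge(d+1)\log\sigma,
$$
and $J^{\rm G}\le J_0-3\varepsilon$. A prior with $\Sigma_{\rho_0}=0$ forces $u_0=0$ and costs at least $J_0$, so it is not optimal.

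This proves the coNP-hardness. The number $J_0$ is an explicit rational combination of $1$ and logarithms of rational numbers, so it can be evaluated within $\varepsilon/4$ in polynomial time. An approximation of $J^{\rm G}$ within $\varepsilon$ thus distinguishes the two cases. □
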